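# THE EXACT CONVERGENCE RATES OF THE INVERSE-FREE DYNAMICAL SYSTEM FOR ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, He, Chen and Ju proved that the inverse-free dynamical system for $Ay-|y|=b$ converges exponentially when $\sigma_{\min}(A)>1$. This paper determines which numbers can be its exact rate at unit gain. In every sufficiently large fixed dimension, and for every $\sigma\ge1$, the exact rates of rational instances with $\sigma_{\min}(A)>\sigma$ are precisely the lower semicomputable numbers greater than $\sigma(\sigma-1)$. Each is attained with $b=0$. In particular, there is a single rational matrix for which no computable rate estimate is sharp. For every $\varepsilon>0$, we also construct a segment of a rational matrix pencil with $\sigma_{\min}>1-\varepsilon$ on which the equation with $b=0$ has a unique solution and the threshold for global convergence is noncomputable.

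**Keywords.** Absolute value equations; Inverse-free dynamical system; Exponential convergence; Semicomputable number; Undecidability.

## 1. Introduction

Given $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, the absolute value equation (AVE) asks for a vector $y$ with

$$\Lambda(y)\triangleq Ay-|y|-b=0, \tag{1.1}$$

where $|y|$ is taken componentwise. It is closely related to the linear complementarity problem, and it has a unique solution whenever $\sigma_{\min}(A)>1$ [1].

Chen et al. [2] proposed to solve AVE (1.1) without matrix inversion by following a constant multiple of the vector field in

$$\dot y=-A^\top\Lambda(y). \tag{1.2}$$

Han, He, Chen and Ju [3] introduced a gain that depends on the residual. For (1.2) itself, the proof of [3, Theorem 4.4] gives exponential convergence at the rate

$$\frac{(\sigma_{\min}(A)^2-1)^2}{3\,(\|A+E\|+\|A-E\|)^2}, \tag{1.3}$$

where $E$ is the identity. Other gains yield fixed-time convergence [4–6], and the constants in such estimates have been improved through sharper error bounds [5, 6]. A numerical failure of (1.2) with $\sigma_{\min}(A)=0.9$ is reported in [7]. Two questions arise. Where does the improvement of (1.3) end? Can the singular value condition be replaced by an exact criterion?

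Stability is known to be undecidable for saturated linear systems in discrete time [8] and for polynomial vector fields [9, 10]. The closest work is that of Baeumer and Kresin [11], whose undecidability theorem for Hawkes processes passes through the stability of a homogeneous ReLU differential equation. To our knowledge, these works do not determine which rates an individual system can have. Moreover, system (1.2) is rigid. One matrix fixes both its linear part and its nonlinear part, and the flow is a strict contraction when $\sigma_{\min}(A)>1$.

We show that, for rational data in sufficiently large dimension, the exact rate of (1.2) obeys only two restrictions. It exceeds $\sigma(\sigma-1)$ when $\sigma_{\min}(A)>\sigma\ge1$, and an algorithm can approach it from below. Every number with these properties occurs (Theorem 4.1). We also show that no decidable criterion describes global convergence in the range $\sigma_{\min}(A)>1-\varepsilon$ (Theorem 4.2). Our examples have $b=0$, and we do not estimate their dimension.

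The form of Theorem 4.1 is modelled on the Hochman–Meyerovitch characterization of the entropies of multidimensional shifts [12]. The proof borrows the encoding of stacks by real numbers [13], Hooper's recursive restarts [14] in a back-and-forth form like that of [15], reversible computation [16], and clocked differential equations [17]. To these we add two clocks that rescale each other, which turn a computed parameter into an exact growth rate, and an exact embedding into (1.2) with control of $\sigma_{\min}(A)$.

Section 2 collects preliminaries. Section 3 proves the two restrictions and the embedding. Section 4 contains the construction and the main theorems. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. We write $z^\pm=\max\{\pm z,0\}$ componentwise. Vector inequalities are componentwise, and trajectories are considered for $t\ge0$.

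**2.2. Problem formulation.** The inverse-free dynamical system (IFDS) of [3] is

$$\dot y=-h\big[\alpha\|\Lambda(y)\|_p^\mu+\beta\|\Lambda(y)\|_q^\nu\big]A^\top\Lambda(y), \tag{2.1}$$

where $h,\alpha,\beta,p,q>0$ and $\mu,\nu\in\mathbb R$. It is studied there under the following hypothesis.

**Assumption 2.1.** $\sigma_{\min}(A)>1$.

Under this assumption, let $y^*$ solve (1.1). The *exact rate* of (1.2) is

$$\gamma(A,b)\triangleq\inf_{y(0)\ne y^*}\ \liminf_{t\to\infty}\ -\frac1t\ln\|y(t)-y^*\|.$$

By Lemma 2.1 below, $\gamma(A,0)$ is also the supremum of the numbers $\gamma$ for which an estimate $\|y(t)\|\le\kappa e^{-\gamma t}\|y(0)\|$ holds on all trajectories.

**2.3. Definitions and technical lemmas.**

**Definition 2.1.** A real number is *lower* (*upper*) *semicomputable* if it is the limit of a computable nondecreasing (nonincreasing) sequence of rationals. It is *computable* if it is both.

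Real algebraic numbers are computable. The sum of $4^{-n}$ over the halting set is lower semicomputable but not computable.

Number the Turing machines by $j\ge2$. Let $\Omega_{j,n}$ be the minimum of $1$ and the rationals in $[0,1]$ printed by machine $j$ within $n$ steps. Then the numbers $\Omega_j\triangleq\inf_n\Omega_{j,n}$ are exactly the upper semicomputable numbers in $[0,1]$.

**Definition 2.2.** An *AV map* is a map $z\mapsto Mz+N|Kz|$ with rational matrices $M,N,K$. A family of AV maps is *bounded* if these matrices have fixed sizes and uniformly bounded entries. An *expression* is a map built from rational affine functions by rational linear combinations and absolute values, with arbitrary nesting.

**Definition 2.3.** The *exponent* of a trajectory is $\limsup_{t\to\infty}t^{-1}\ln\|z(t)\|$. The exponent of a system on an invariant cone is the supremum over the trajectories in that cone. We write $\omega(B)$ for the exponent of $\dot z=B|z|$ on the whole space.

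**Lemma 2.1.** *Let $F$ be an AV map, and let $\dot z=F(z)$ have exponent $\omega$ on a nonzero closed forward invariant cone. For each $\lambda>\omega$, there is $\kappa$ such that $\|z(t)\|\le\kappa e^{\lambda t}\|z(0)\|$ on that cone. If the cone is the whole space, then $\omega$ is upper semicomputable.*

*Proof.* Each unit initial point in the cone has a time $t\ge1$ with $\|z(t)\|<e^{\lambda t}$. By continuous dependence and compactness, finitely many such times serve all unit initial points. Homogeneity lets us concatenate these inequalities, and Gronwall's inequality covers the intermediate times. This proves the first assertion.

Let $a_k$ be the maximum of $\|z(k)\|$ over unit initial points. Iteration gives $\omega\le k^{-1}\ln a_k$, so the first assertion implies $\omega=\inf_{k\ge1}k^{-1}\ln a_k$. On the whole space, $a_k$ can be computed to any accuracy by Euler's method from a finite net of the sphere, because a Lipschitz constant of $F$ is known. □

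**Lemma 2.2.** [18] *Every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of finite sums $\sum_i a_i|\ell_i(z)|$ with affine $\ell_i$.*

By density, all coefficients may be taken rational. Next, for $c\ge0$, let $\operatorname{sat}_c(x)=\frac12(|x+c|-|x-c|)$, which truncates $x$ to $[-c,c]$. The same formula defines an AV map for all $c$, and so does the *gate*

$$\Gamma(\theta,c,g)\triangleq\tfrac14\big[\operatorname{sat}_c(\theta+g)-\operatorname{sat}_c(\theta-g)\big].$$

**Lemma 2.3.** *Let $c\ge0$.*

(i) *$\Gamma$ is even in $\theta$, $g\Gamma\ge0$, and $\int_{\mathbb R}\Gamma\,d\theta=cg$.*

(ii) *$\Gamma=0$ if $c=0$, or $g=0$, or $|\theta|\ge c+|g|$.*

(iii) *If $c>0$ and $\Gamma(0,c,g)=0$, then $g=0$.*

*Proof.* We have $\Gamma=\frac14\int_{-g}^{g}\mathbf 1_{[-c,c]}(\theta+x)\,dx$, which gives all three statements. □

## 3. Inverse-Free Dynamical System

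We begin with the two restrictions on the rate.

**Lemma 3.1.** *Under Assumption 2.1, $\gamma(A,b)\ge\sigma_{\min}(A)(\sigma_{\min}(A)-1)$. If $A$ is rational, then $\gamma(A,b)$ is lower semicomputable.*

*Proof.* Put $d=y-y^*$ and $\sigma=\sigma_{\min}(A)$. Along (1.2),

$$\frac12\frac{d}{dt}\|d\|^2=-\|Ad\|^2+\langle Ad,|y|-|y^*|\rangle\le-\|Ad\|(\|Ad\|-\|d\|)\le-\sigma(\sigma-1)\|d\|^2.$$

This proves the bound, and shows that every ball around $y^*$ is invariant and absorbing. In a small ball, $|y_i|-|y_i^*|$ equals $\operatorname{sign}(y_i^*)d_i$ if $y_i^*\ne0$, and $|d_i|$ otherwise. There $\dot d=F(d)$ for an AV map $F$. By homogeneity, $-\gamma(A,b)$ is the exponent of this system, and Lemma 2.1 applies. □

**Lemma 3.2.** *Suppose that AVE (1.1) has exactly one solution $y^*$. Every maximal solution of IFDS (2.1) in $\mathbb R^m\setminus\{y^*\}$ is an increasing reparametrization of a complete forward trajectory of (1.2), and conversely.*

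*Proof.* The gain $g(y)$ in (2.1) is continuous and positive away from $y^*$. The substitution $d\tau=g(y)\,dt$ turns (2.1) into (1.2). By uniqueness, a trajectory of (1.2) starting away from $y^*$ never reaches it. Thus $t=\int d\tau/g$ is defined for all $\tau\ge0$. □

**Remark 3.1.** Under Assumption 2.1, if $\min\{\mu,\nu\}=0$, the gain tends to $h\alpha$, $h\beta$ or $h(\alpha+\beta)$. The exact rate of (2.1) is this limit times $\gamma(A,b)$.

The next lemma places the system $\dot z=B|z|$ inside (1.2). The extra variables become nonnegative, after which their influence cancels exactly.

**Lemma 3.3.** *Let $B\in\mathbb Q^{n\times n}$ with $\|B\|<1$, let $0<r_0\le r_1$, and let $\varepsilon>0$. There are $A_0,A_1\in\mathbb Q^{5n\times5n}$ such that $A(r)=A_0+rA_1$ has the following properties for all $r\in[r_0,r_1]$.*

(i) *$\sigma_{\min}(A(r))>r-\varepsilon$.*

(ii) *System (1.2) with $A=A(r)$ and $b=0$ has exponent $r\omega(B)-r^2$.*

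(iii) *If $A(r)y=|y|$ for some $y\ne0$, then $r$ is an eigenvalue of $BD$ for some diagonal matrix $D$ with diagonal entries $\pm1$.*

*Proof.* A rational $LDL^\top$ factorization and the four-square theorem give $C\in\mathbb Q^{4n\times n}$ with $C^\top C=E-BB^\top$. Set

$$P=\begin{bmatrix}B^\top\\ C\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1\\ Z_2\end{bmatrix},\qquad J=(Z^\top Z)^{-1}Z_1^\top,$$

where the $4n$ columns of $Z$ form a rational basis of $\ker P^\top$, and $Z_1$ has $n$ rows. Note that $P^\top P=E$.

If $Jx=0$, then $(x,0)$ lies in the range of $P$. Since $C$ is injective, $x=0$. Thus $J$ has rank $n$. Replacing $Z$ by $ZQ$ replaces $J$ by $Q^{-1}J$, so we may choose the basis to make all entries of $J$ positive. Let $\delta$ be the least entry, and put $\lambda_0=\lambda_{\min}(Z^\top Z)$. For a large integer $S$, define

$$A(r)=\begin{bmatrix}rP&\ PC^\top+SZ\end{bmatrix}.$$

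For $y=(x,u)\in\mathbb R^n\times\mathbb R^{4n}$, we have $\|A(r)y\|^2=\|rx+C^\top u\|^2+S^2\|Zu\|^2$. Since $\|C\|\le1$,

$$\|y\|\le\Big(\frac1r+\frac{1+1/r}{S\sqrt{\lambda_0}}\Big)\|A(r)y\|,$$

which gives (i) for large $S$.

System (1.2) reads

$$\begin{aligned}\dot x&=-r^2x+rB|x|+rC^\top(|u|-u),\\ \dot u&=-S^2Z^\top Zu+SZ_1^\top|x|+SZ_2^\top|u|-C(rx+C^\top u-P^\top|y|).\end{aligned} \tag{3.1}$$

Put $e=Su-J|x|$, so that $S\|u\|\le\|e\|+\|J\|\|x\|$. There is $L$, independent of $S\ge1$ and $r\in[r_0,r_1]$, such that almost everywhere

$$\|\dot x\|\le L(\|x\|+\|e\|),\qquad\|\dot e+S^2Z^\top Ze\|\le LS(\|x\|+\|e\|).$$

Let $\mathcal C=\{\|e\|\le\delta\|x\|\}$. For large $S$, almost everywhere outside $\mathcal C$,

$$\frac d{dt}\|e\|\le-\frac{\lambda_0S^2}2\|e\|,\qquad\frac d{dt}\big(\|e\|-\delta\|x\|\big)\le0.$$

Hence $\mathcal C$ is forward invariant. A trajectory that never enters it has exponent at most $-\lambda_0S^2/2$. For large $S$, this is less than $-r_1^2-r_1\le r\omega(B)-r^2$.

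In $\mathcal C$, we have $Su_i\ge\delta\|x\|_1-\|e\|\ge0$. Therefore (3.1) gives exactly

$$\dot x=-r^2x+rB|x|. \tag{3.2}$$

Its solutions are $e^{-r^2t}z(rt)$ with $\dot z=B|z|$. The norms of $x$ and $y$ are comparable in $\mathcal C$, and every $x(0)$ occurs there, by taking $e(0)=0$. This proves (ii).

A nonzero solution of $A(r)y=|y|$ is an equilibrium, so it lies in $\mathcal C$. Then $x\ne0$ and $B|x|=rx$, which proves (iii). □

## 4. Main Results

By Lemma 3.3, it remains to construct matrices $B$ with prescribed $\omega(B)$ and nearly minimal norm. We first build a discrete system that can run forever only if one conserved coordinate is at most $\Omega_j$. This must hold for arbitrary initial points, including those that encode no valid computation.

**Lemma 4.1.** *There are $d\ge2$, expressions $\Phi,\Psi:\mathbb R^d\to\mathbb R^d$, and an expression $\Delta:\mathbb R^d\to\mathbb R$ with the following properties.*

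(i) *The sets $X=\Delta^{-1}(0)$ and $\Phi(X)$ lie in $[0,1]^d$. On $X$, the map $\Phi$ preserves the coordinates $\xi_1,\xi_2$, and $\Psi\circ\Phi$ is the identity.*

(ii) *The compact set $X_\infty=\{\xi:\Phi^k(\xi)\in X\text{ for all }k\ge0\}$ satisfies*

$$\{\xi_2:\xi\in X_\infty,\ \xi_1=1/j\}=[0,\Omega_j]\qquad(j\ge2).$$

*Proof.* A *move* is an invertible rational affine map that fixes $\xi_1,\xi_2$, restricted to a rational polytope, with domain and image in the unit cube. A *run* is a sequence of applicable moves. We first construct finitely many moves that admit an infinite run with $\xi_1=1/j$ exactly when $\xi_2\le\Omega_j$.

A coordinate serves as a stack as follows. Assign to the letters of a finite alphabet disjoint nondegenerate closed rational subintervals of $[0,1]$. Pushing a letter applies the increasing affine bijection from $[0,1]$ to its interval. That letter is on top when the coordinate lies in its interval, and popping applies the inverse map. If the coordinate lies in no interval, no letter can be read. A finite control state is stored as the top letter of a separate stack. Thus the transitions of any finite program on stacks are moves.

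*Step 1: a tester.* The tester has two work stacks, a control stack, and a register $x\in[0,1]$. The move INIT pushes bottom markers on the work stacks and the initial state on the control stack. The tester never looks below these markers, so it can simulate a Turing machine regardless of earlier contents. Its other moves are called STEPs.

It enumerates all pairs $(i,n)$ with $i\ge2$ and $n\ge1$. For each pair, it nondeterministically chooses and checks one of the claims

$$\xi_1\le\frac1{i+1},\qquad1-\xi_1\le1-\frac1{i-1},\qquad\xi_2\le\Omega_{i,n}.$$

To check a claim $\zeta\le a$, it computes $k=\lceil2^na\rceil$ and accepts at once if $k=2^n$. Otherwise it applies $x\mapsto(x+k_l)/2$ for the $n$ binary digits $k_l$ of $k$, starting with the least significant. This replaces $x$ by $(x+k)/2^n\in[a,a+2^{1-n}]$. It may then continue only if $\zeta\le x$.

A true claim always passes, and a passing claim satisfies $\zeta\le a+2^{1-n}$. Fix $\xi_1=1/j$. For $i\ne j$, one of the first two claims is true, whereas both are false for $i=j$. Consequently:

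- **(T1)** If $\xi_2\le\Omega_j$, then from any contents INIT can be followed by infinitely many STEPs.
- **(T2)** If $\xi_2>\Omega_j$, there is $N$ such that from no contents can INIT be followed by $N$ STEPs.

For (T2), all three checks fail at some pair $(j,n)$, and only finitely many computations lead up to that pair.

Let INIT and each STEP also push its name on a history stack. Call the inverse moves UNDO. At most one UNDO applies at any point, and it exactly reverses the move named on top of the history.

*Step 2: recursive restarts.* Add stacks $U,V$ with the same encoding of the letters $\circ,\#_1,\#_2$, and a separate control for the following program.

0. INIT.
1. While $\circ$ is on top of $U$: pop $U$; STEP; CALL(1); push $\circ$ on $V$.
2. While $\circ$ is on top of $V$: pop $V$; CALL(2); UNDO; push $\circ$ on $U$.
3. UNDO; RETURN.

A loop is left only when a marker $\#_a$ is on top. CALL($a$) pushes $\#_a$ on $U$, exchanges $U$ and $V$, and goes to line 0. RETURN exchanges $U$ and $V$, pops a marker $\#_a$ from $U$, and resumes just after CALL($a$).

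Let $u,v\in\{0,1,\dots,\infty\}$ count the consecutive letters $\circ$ on top of $U,V$. The *length* of a call is the value of $u$ when it enters line 0. At that moment $V$ has a marker on top.

A call of finite length $l$ makes subcalls of lengths $0,\dots,l-1,l-1,\dots,0$. By induction on $l$, unless the run gets stuck, it returns in finite time with $U$, $V$ and all tester coordinates restored. A call of infinite length makes subcalls of lengths $0,1,2,\dots$. In both cases, disregarding subcalls, the tester performs INIT followed by as many STEPs as the length.

Suppose that $\xi_2\le\Omega_j$. Start at line 0 with a marker on $V$, and with $U$ at the fixed point of pushing $\circ$. In each call, choose the STEPs by (T1). Every finite block of letters $\circ$ that is read ends in a marker, so the run is infinite.

Now suppose that $\xi_2>\Omega_j$ and that an infinite run starts from some point. By (T2), every call made during it has length less than $N$. Hence every such call returns with no net effect. Delete these calls from the run, which remains infinite.

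Each complete pass of loop 1 requires $v<N$ and increases $v$. Each complete pass of loop 2 requires $v\le N$ and decreases $v$. Both loops therefore terminate, and RETURN occurs infinitely often.

Let $l_i$ be the value of $u$ just before the $i$th remaining RETURN. Just after it, $v=l_i$. The resumed pass pushes one letter $\circ$, complete passes preserve $u+v$, and $v=0$ at the next RETURN. Hence $l_{i+1}\ge l_i+1$. Also, $v\ge l_i$ at the next test of loop 2, so a call of length at least $l_i-1$ is made if $l_i\ge1$. This is impossible for large $i$.

*Step 3: one deterministic map.* Add two more stacks. Let each move pop its own name from the first and push it on the second. Every infinite sequence of names is encoded by a point of $[0,1]$, so the existence of infinite runs is unchanged. The new moves $\Phi_i$ have pairwise disjoint compact domains and pairwise disjoint compact images.

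Let $\Delta_i$ be the sum of the violations of the inequalities defining the $i$th domain. Set $\Delta=\min_i\Delta_i$ and, componentwise, $\Phi=\max_i(\Phi_i-L\Delta_i)$. For a large integer $L$, the map $\Phi$ agrees with $\Phi_i$ on its domain. Construct $\Psi$ in the same way from the inverse moves. □

Next we run this system in continuous time. Each step doubles the scale of the state and takes time $T_0-\xi_2$.

**Lemma 4.2.** *There are a bounded family of AV maps $F_j$, a rational polyhedral cone $\mathcal K$, a rational linear form $s$ positive on $\mathcal K\setminus\{0\}$, and an integer $T_0\ge2$ with the following property. For every $j\ge2$, the largest exponent of a trajectory of $F_j$ that stays in $\mathcal K$ is*

$$\lambda_j\triangleq\frac{\ln2}{T_0-\Omega_j}. \tag{4.1}$$

*Proof. Step 1: a straight-line program.* Consider registers $R=(R_1,\dots,R_D)$, of which the first $d$ hold data and the others are scratch. We allow instructions

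$$R_i\mathrel{+}=\ell(R),\qquad R_i\mathrel{+}=a|\ell(R)|,$$

where $a$ is rational and $\ell$ is a rational affine function not involving $R_i$. These can add to a register any expression in the other registers. One computes the inner absolute values in fresh zero registers, adds the result, and erases the fresh registers in reverse order.

With a scratch block $\xi'$ and a scratch register $f$, let $\mathcal P$ be the program

$$f\mathrel{+}=\Delta(\xi);\quad\xi'\mathrel{+}=\Phi(\xi);\quad\xi\mathrel{-}=\Psi(\xi');\quad\xi\mathrel{+}=2\xi';\quad\xi'\mathrel{-}=\xi/2.$$

The scratch part of $\mathcal P(\xi,0)$ vanishes exactly when $\xi\in X$. In that case $\mathcal P(\xi,0)=(2\Phi(\xi),0)$.

*Step 2: the vector field.* Replace each instruction $R_i\mathrel{+}=a|\ell|$ by the consecutive instructions $R_k\mathrel{+}=\ell$ and $R_k\mathrel{-}=\ell$, where $R_k$ is a new scratch register. Put the permanent term $\frac a4|R_k|$ into $\dot R_i$.

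Add two clocks $(\theta_0,c_0)$ and $(\theta_1,c_1)$, and put the permanent term $c_\epsilon$ into $\dot\theta_\epsilon$. Let $z$ collect the registers and clocks, and set $s=c_0+c_1$.

For each $\epsilon\in\{0,1\}$, write $(\theta,c)$ for clock $\epsilon$ and $(\theta',c')$ for the other clock. Form the list

$$c'\mathrel{-}=c/2;\qquad\theta'\mathrel{+}=22c-\tfrac52(T_0c-R_2);\qquad c'\mathrel{+}=2c,$$

followed by the affine instructions above, with their constant terms multiplied by $c$. Let $l$ be the length of this list, and fix $T_0=4l+20$. If instruction $i$ adds the linear form $\ell_i$ to a variable, put the term

$$w\,\Gamma(\theta-4ic,\ c,\ \ell_i/w) \tag{4.2}$$

into the derivative of that variable. Here $w$ is a large integer. The permanent terms and the gates of both clocks define an AV map $F$.

The *test forms* of clock $\epsilon$ are all the scratch registers, together with

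$$c'-c/2,\qquad\theta'-\tfrac12(\theta+T_0c-R_2),\qquad R_1-c/j.$$

Let $H_j(z)$ list the values $\Gamma(\theta,c,g/w)$ for both clocks and all their test forms $g$.

*Step 3: one round.* For $\xi\in[-1,2]^d$, put $T=T_0-\xi_2$, and let $z_\epsilon(\xi)$ be the state

$$(\theta,c)=(0,1),\qquad(\theta',c')=(T/2,1/2),\qquad R=(\xi,0).$$

We claim that at time $T$ its trajectory reaches

$$(\theta,c)=(T,1),\qquad(\theta',c')=(0,2),\qquad R=\mathcal P(\xi,0). \tag{4.3}$$

First retain only the permanent terms and, during $[4i-2,4i+2]$, gate $i$ of clock $\epsilon$. Then $\theta=t$, $c=1$, and $\ell_i$ is constant during its window. If $|\ell_i|\le w$, Lemma 2.3 shows that the gate adds exactly $\ell_i$, monotonically and with a derivative symmetric about $t=4i$.

For a pair of instructions replacing $R_i\mathrel{+}=a|\ell|$, we have $R_k(t)=\ell\,[\vartheta(t)-\vartheta(t-4)]$, where $\vartheta$ increases from $0$ to $1$. Hence $\int|R_k|\,dt=4|\ell|$, and the original instruction is performed exactly. Thus $\mathcal P$ is completed by time $4l+2$. By the symmetry of the gates, the other clock moves as follows.

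| Time | $c'$ | $\theta'$ |
|---|---|---|
| $[0,6]$ | from $1/2$ to $0$ | increases from $T/2$ to $(T+4)/2$ |
| $[6,10]$ | $0$ | decreases to $2(12-T)$ |
| $[10,14]$ | from $0$ to $2$ | increases to $2(14-T)$ |
| $[14,T]$ | $2$ | equals $2(t-T)$ |

This motion is bounded uniformly in $\xi$ and in all large $w$. Fix $w$ so large that every instruction form and every test form, for every $j$, has modulus at most $w$ along it.

By Lemma 2.3(ii), each gate (4.2) of clock $\epsilon$ vanishes outside its window. The table and $T\ge4l+18$ show that all gates (4.2) of the other clock vanish on $[0,T]$. The motion therefore solves $\dot z=F(z)$, which proves (4.3). Also $1\le s\le3$ throughout.

If $\xi\in X$, the final state is $2z_{1-\epsilon}(\Phi(\xi))$. If moreover $\xi_1=1/j$, then $H_j=0$ during the round. Indeed, the test forms of clock $\epsilon$ vanish on $[0,2]$, those of the other clock vanish on $[T-2,T]$, and Lemma 2.3(ii) applies at the remaining times.

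Call the trajectories from $z_\epsilon(\xi)$ with $\xi\in X_\infty$ *regular*. Such a trajectory doubles its scale in each round, so its exponent is $\ln2/(T_0-\xi_2)$. The points $z/s(z)$ on regular trajectories form a compact set $\mathcal I$, because all of them occur in first rounds.

*Step 4: recognizing regular trajectories.* Let $\mathcal U$ consist of the points whose trajectories satisfy, at some positive time and for some $\epsilon$,

$$\theta=0,\qquad\dot\theta>0,\qquad c>0,\qquad(R_1,\dots,R_d)/c\in(-1,2)^d. \tag{4.4}$$

By continuous dependence, $\mathcal U$ is an open cone. It contains $\mathcal I$.

Suppose that a trajectory meets $\mathcal U$ and satisfies $H_j\equiv0$. At a time when (4.4) holds, Lemma 2.3(iii) shows that its state is $cz_\epsilon(\xi)$ with $\xi_1=1/j$. By (4.3), the other clock tests the scratch registers at time $T$ later. This forces $\xi\in X$. Repeating the argument gives $\xi\in X_\infty$. By Lemma 4.1, the exponent is at most $\lambda_j$.

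*Step 5: the cone.* Choose an integer $L$ with $\|z\|_\infty\le L$ on $\mathcal I$. Apply Lemma 2.2 on the polytope $\{s=1,\ \|z\|_\infty\le L\}$ to a continuous function equal to $-1$ on $\mathcal I$ and to $2$ outside $\mathcal U$. Multiplying constant terms by $s$ gives a scalar AV map $\psi$ with $\psi\le0$ on $\mathcal I$ and

$$\psi(z)\ge s(z)\quad\text{if }\|z\|_\infty\le Ls(z)\text{ and }z\notin\mathcal U.$$

Define $F_j$ and $\mathcal K$ by

$$\dot z=F(z),\qquad\dot e=H_j(z),\qquad\dot\kappa=\psi(z),$$

$$\mathcal K=\{(z,e,\kappa):\ \|z\|_\infty\le Ls,\ e=0,\ -L's\le\kappa\le0\}.$$

On a regular trajectory, $2^k\le s\le3\cdot2^k$ in round $k$, so $\int_0^ts\le6T_0s(t)$. Hence, for a large integer $L'$, every regular trajectory with $\xi_1=1/j$ stays in $\mathcal K$ when $e(0)=0$ and $\kappa(0)=0$. By Lemma 4.1, one of them has exponent $\lambda_j$.

Conversely, a trajectory staying in $\mathcal K$ has $H_j\equiv0$. If it meets $\mathcal U$, Step 4 applies. Otherwise $\dot\kappa\ge s$ and $\kappa\le0$, so $\int_0^\infty s<\infty$. Since $|\dot s|$ is at most a constant times $s$, the trajectory is then bounded. □

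We now remove the restriction to $\mathcal K$ and bring the system into the required form.

**Lemma 4.3.** *There is an integer $n_0$ such that every upper semicomputable $\omega\in(0,1)$ equals $\omega(B)$ for some $B\in\mathbb Q^{n_0\times n_0}$ with $\|B\|<1$.*

*Proof. Step 1: stopping trajectories that leave $\mathcal K$.* Choose rational linear coordinates $(x,c)$ such that $c=s$ and $x_i\ge c$ on $\mathcal K$. There is an integer $L_0$ such that $|\ell|\le L_0c$ on $\mathcal K$ for all linear forms $\ell$ occurring in the maps $F_j$. Replace each linear term $\ell$ by $\operatorname{sat}_{L_0c}(\ell)$, and each term $|\ell|$ by

$$|\ell|+L_0c-\tfrac12\big(|\ell+L_0c|+|\ell-L_0c|\big).$$

For $c\ge0$, the latter equals $\min\{|\ell|,L_0c\}$. We obtain an AV map $f$ that agrees with $F_j$ on $\mathcal K$. For $c\ge0$, its components have modulus at most $Lc$, with an integer $L$ independent of $j$.

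Let $\phi(x,c)$ be the sum of the violations of the linear inequalities defining $\mathcal K$. Consider

$$\dot x_i=f_i+L(c-x_i)^+,\qquad\dot c=f_c-L\min\{a,c\},\qquad\dot a=2L\min\{a,c\}+\phi. \tag{4.5}$$

These fields form a bounded family of AV maps $G_j$. On the nonnegative orthant, each component of $G_j$ is nonnegative wherever the corresponding coordinate vanishes. Hence the orthant is invariant.

A trajectory in the orthant with $a\equiv0$ has $\phi\equiv0$, so it is a trajectory of $F_j$ in $\mathcal K$. Conversely, every such trajectory solves (4.5) with $a\equiv0$.

If $c$ ever vanishes, it remains zero. Suppose instead that $c>0$ always and that $a>0$ at some time. While $a\le c$, we have $\dot a\ge2La$ and $\dot c\le Lc$, so eventually $a\ge c$. From then on, $\dot a\ge0\ge\dot c$. In both cases $c$ is bounded, $x=O(t)$ and $a=O(t^2)$. Therefore $G_j$ has exponent $\lambda_j>0$ on the orthant.

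*Step 2: a matrix of norm close to one.* Write $G_j(z)=Mz+N|Kz|$. For a small rational $\eta>0$, set

$$W_j=\begin{bmatrix}E\\ \eta K\end{bmatrix}\begin{bmatrix}E+\eta^2M&\ \eta N\end{bmatrix}.$$

Its order $n_0$ is fixed, and $\|W_j\|\to1$ as $\eta\to0$, uniformly in $j$. We claim that for all small $\eta$ and all $j$,

$$\omega(W_j)=1+\eta^2\lambda_j. \tag{4.6}$$

It suffices to show that $\dot\zeta=-\zeta+W_j|\zeta|$ has exponent $\eta^2\lambda_j$. Write $\zeta=(z,v)$ and $e=v-\eta Kz$. Direct calculation gives

$$\dot e=-e,\qquad\dot z=2z^-+\eta^2G_j(z^+)+\rho,$$

where

$$\rho=\eta^2Mz^-+\eta N\big(|\eta Kz+e|-|\eta Kz^+|\big).$$

Every nonnegative trajectory of $\eta^2G_j$ is thus a solution with $e=0$. This gives the lower bound.

For small $\eta$, we have $\|\rho\|\le\|z^-\|+\|e\|$. The boundary property in Step 1 gives $\langle z^-,G_j(z^+)\rangle\ge0$, so

$$\frac12\frac d{dt}\|z^-\|^2\le-\|z^-\|^2+\|z^-\|\|e\|.$$

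Hence $e$ and $z^-$ are bounded on every trajectory, and $\dot z=\eta^2G_j(z)+O(1)$.

Let $\lambda>\eta^2\lambda_j$. By Lemma 2.1, there is $\tau>0$ such that the time-$\tau$ flow of $\eta^2G_j$ multiplies norms on the orthant by at most $e^{\lambda\tau}$. Comparing with its trajectory from $z^+(k\tau)$, Gronwall's inequality yields

$$\|z((k+1)\tau)\|\le e^{\lambda\tau}\|z(k\tau)\|+O(1).$$

Since $\lambda>0$, the exponent is at most $\lambda$. This proves (4.6).

*Step 3: scaling.* Fix $\eta$ so small that also $\|W_j\|<1/\omega$ for all $j$. The function $a\mapsto1+\eta^2\ln2/(T_0-a)$ is computable and increasing on $[0,1]$, with computable inverse. So the numbers (4.6) exhaust the upper semicomputable numbers in a nondegenerate interval $I\subset(1,\infty)$.

Choose a rational $\varrho>0$ with $\omega/\varrho\in I$, and then $j$ with $\omega(W_j)=\omega/\varrho$. Since $\varrho<\omega$, the matrix $B=\varrho W_j$ has the required properties. □

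We can now describe all exact rates. Put $m_0=5n_0$.

**Theorem 4.1.** *Let $m\ge m_0$ and $\sigma\ge1$. For a real number $\gamma$, the following statements are equivalent.*

(i) *$\gamma=\gamma(A,b)$ for some $A\in\mathbb Q^{m\times m}$ with $\sigma_{\min}(A)>\sigma$ and some $b\in\mathbb Q^m$.*

(ii) *$\gamma$ is lower semicomputable and $\gamma>\sigma(\sigma-1)$.*

*In (i), one can always take $b=0$.*

*Proof.* Lemma 3.1 shows that (i) implies (ii).

Assume (ii), and let $\bar r>1$ solve $\bar r(\bar r-1)=\gamma$. Then $\bar r>\max\{\sigma,\sqrt\gamma\}$. Choose a rational $r$ strictly between these two numbers, so that $r(r-1)<\gamma<r^2$. The number $\omega=r-\gamma/r$ is upper semicomputable and lies in $(0,1)$.

Take $B$ from Lemma 4.3, and apply Lemma 3.3 with $r_0=r_1=r$ and $\varepsilon=r-\sigma$. We obtain a rational matrix $A$ of order $m_0$ with $\sigma_{\min}(A)>\sigma$ and

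$$\gamma(A,0)=r^2-r\omega=\gamma.$$

For $m>m_0$, append a diagonal block $kE$, where the integer $k>\sigma$ satisfies $k(k-1)>\gamma$. □

**Corollary 4.1.** *For every $\sigma\ge1$, there is a rational matrix $A$ of order $m_0$ with $\sigma_{\min}(A)>\sigma$ such that $\gamma(A,0)$ is not computable. For this instance, every computable valid rate can be strictly improved, and no computable sequence of rational upper bounds converges to the exact rate.*

*Proof.* Apply Theorem 4.1 to a large lower semicomputable number that is not computable. A computable valid rate cannot equal it, and so is strictly smaller. A convergent computable sequence of upper bounds would make it upper semicomputable, hence computable. □

The same construction limits any weakening of Assumption 2.1.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, there are $A_0,A_1\in\mathbb Q^{m_0\times m_0}$, rationals $r_0<r_1$, and a noncomputable $r^*\in(r_0,r_1)$ with the following properties. Let $A=A_0+rA_1$ with $r\in[r_0,r_1]$, let $b=0$, and take any admissible parameters in IFDS (2.1).*

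(i) *$\sigma_{\min}(A)>1-\varepsilon$, and $0$ is the only solution of AVE (1.1).*

(ii) *If $r>r^*$, every maximal solution of (2.1) in $\mathbb R^{m_0}\setminus\{0\}$ tends to $0$.*

(iii) *If $r<r^*$, some solution of (2.1) is unbounded.*

*In particular, global convergence is undecidable for the rational members of this one family.*

*Proof.* Choose a noncomputable upper semicomputable $r^*\in(1-\varepsilon/2,1)$. Let $B$ be given by Lemma 4.3 with $\omega(B)=r^*$. The eigenvalues in Lemma 3.3(iii) form a finite set of algebraic numbers, so none equals $r^*$. Choose a rational interval $[r_0,r_1]\subset(1-\varepsilon/2,1)$ that avoids them and has $r^*$ in its interior.

Lemma 3.3, applied with $\varepsilon/2$, gives (i) and shows that (1.2) has exponent $r(r^*-r)$. Statements (ii) and (iii) follow from Lemma 3.2. A decision procedure for rational $r$ would compute $r^*$ by bisection. □

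**Remark 4.1.** Uniqueness in Theorem 4.2 is asserted only for $b=0$. In Corollary 4.1, zero components of the solution are unavoidable. If $y^*$ has none, then (1.2) is linear near $y^*$, and $\gamma(A,b)$ is the least real part of an eigenvalue of $A^\top(A-\operatorname{diag}(\operatorname{sign}y^*))$. For rational $A$, this number is algebraic.

## 5. Examples

**Example 1.** The test problem in [3] has $A=\operatorname{tridiag}(-1,8,-1)$ and $y^*=(-1,1,\dots,-1,1)^\top$. As $m\to\infty$, estimate (1.3) tends to $35^2/1200\approx1.02$. Since $\sigma_{\min}(A)>6$, Lemma 3.1 gives $\gamma(A,b)>30$. The exact rate is algebraic by Remark 4.1. In contrast, every lower semicomputable number above $30$ is the exact rate of some rational instance of order $m_0$ with $\sigma_{\min}>6$.

**Example 2.** The cancellation in Lemma 3.3 is visible in two dimensions. For $B=3/5$, the single row $C=4/5$ suffices, and

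$$A(r)=\begin{bmatrix}3r/5&\ 12/25+4S/5\\ 4r/5&\ 16/25-3S/5\end{bmatrix}.$$

The first equation of (1.2) with $b=0$ is

$$\dot x=-r^2x+\tfrac35r|x|+\tfrac45r(|u|-u).$$

For fixed $r>1$, the proof of Lemma 3.3 gives $\gamma(A(r),0)=r(r-3/5)$ exactly, for every sufficiently large $S$.

## 6. Conclusions

The rate in [3] can be raised to $\sigma_{\min}(A)(\sigma_{\min}(A)-1)$, and for each rational instance satisfying Assumption 2.1 an algorithm can approach the exact rate from below. In sufficiently large dimension, these two facts account for the whole set of exact rates, and the limit of the improvements can be noncomputable. Arbitrarily close below the bound $\sigma_{\min}(A)=1$, global convergence itself becomes undecidable, for every choice of the gain in (2.1). We leave open the least dimension in which these phenomena occur, and whether they occur for symmetric $A$.
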